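\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}_{\A,p}}
\newcommand{\xs}{x^\sharp}
\newcommand{\xt}{\widetilde{x}}
\newcommand{\op}{\mathrm{op}}

\title[Exact Recovery Without Certificates]{Exact Recovery with the Gauge$_p$ Function, Without Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The gauge$_p$ function is a nonconvex relative of the atomic norm that allows a model to use at most $p$ atoms. Eftekhari and Mohajerin Esfahani showed that the associated learning machine recovers a sparse model from sufficiently many random linear observations. Their proof builds a family of dual certificates, whose quality is governed by a critical angle.

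We give a short proof of this theorem that uses neither certificates nor angles. If the machine fails, its error lies in the kernel of the measurement operator, and this forces the operator to contract a vector in one of a few fixed subspaces. A union bound finishes the argument. The result is also stronger than the original: the critical angle disappears from the assumptions, the number of observations and the failure probability.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many high-dimensional models are assembled from a few simple parts. Given an alphabet $\A\subset\R^d$, we call $\xs=\sum_{i=1}^r c_i^\sharp A_i^\sharp$ an $r$-sparse model when $c_i^\sharp\ge0$ and $A_i^\sharp\in\A$. We observe $y=\cL(\xs)$ for a linear operator $\cL:\R^d\to\R^m$, and wish to find $\xs$ together with a sparse decomposition of it.

The convex approach to this problem regularizes with the gauge function of $\A$~\cite{CRPW}, whose minimal decompositions need not be sparse. For this reason, Eftekhari and Mohajerin Esfahani~\cite{EM} introduced the gauge$_p$ function $\G$, which only admits decompositions into $p$ atoms, and the learning machine
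\begin{equation}\label{eq:machine0}
\min_x\ \|\cL(x)-y\|_2^2\quad\text{subject to}\quad \G(x)\le\G(\xs).
\end{equation}
Their main result~\cite[Theorem~3.20]{EM} guarantees exact recovery when $\cL$ is random and $m$ is large enough.

The only proof of that theorem known to us is the original one. It reduces recovery to an injectivity condition for some slices of $\A$ and a certificate condition for the others~\cite[Lemma~3.11]{EM}. It then selects a certificate for each slice in a net through a max-min problem, and verifies it by polarization~\cite[Lemma~B.4]{EM}. Finally, it extends each of the two conditions from the net to all slices~\cite[Appendix~B.6]{EM}.

\medskip\noindent\textbf{Contributions.}
We show that most of this construction can be dispensed with.
\begin{enumerate}[label=(\roman*),leftmargin=12mm]
\item We prove the exact recovery theorem (Theorem~\ref{thm:old}) with one union bound and one inequality, treating all slices alike. The whole proof is in Appendix~\ref{app:main} and invokes no result from~\cite{EM} or elsewhere.
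\item The same proof removes the critical angle and permits a coarser net (Theorem~\ref{thm:new}). The new resolution is optimal up to a constant factor (Proposition~\ref{prop:sharp}).
\end{enumerate}

\medskip\noindent\textbf{Additional details.}
Section~\ref{sec:old} recalls the setting and the theorem of~\cite{EM}. Section~\ref{sec:new} states the stronger guarantee and explains its proof. Section~\ref{sec:examples} compares the two guarantees on two examples, which are not needed for the proof.

Our ingredients are classical. That recovery fails only when the kernel contains a descent direction is~\cite[Proposition~2.1]{CRPW} for convex gauges; see~\cite[Section~2.1]{TGV} for general regularizers. Combining a net with a union bound is the standard route to restricted isometries~\cite{BDDW}, and extending a lower bound from a net by means of the operator norm is standard in the study of smallest singular values~\cite{LPRT}. Embeddings of infinite unions of subspaces appear in~\cite{MR,Dirksen} for Gaussian and subgaussian operators, which have more structure than is assumed here.

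The closest precedent is in~\cite{EM} itself. The first case of Appendix~B.6 therein uses such a net estimate to obtain injectivity on the slices that contain the normalized model. Our observation is that this kind of estimate applies equally to the remaining slices and, once combined with the kernel criterion, proves the entire theorem.

\medskip\noindent\textbf{Kurzgesagt.}
The critical angle in~\cite{EM} is the price of one particular choice of certificates. Recovery itself does not require it.

\medskip\noindent\textbf{Notation.}
We write $\mathrm{lin}$, $\mathrm{cone}$ and $\mathrm{conv}$ for linear, conic and convex hulls, $\mathbb{S}^{d-1}$ for the Euclidean unit sphere, $e_i$ for the canonical vectors, and $\|\cL\|_\op$ for the Euclidean operator norm. Numbered references to~\cite{EM} follow its arXiv version of March 2022.

\section{Gauge$_p$ Function Theory}\label{sec:old}

The definitions in this section are those of~\cite{EM}. Throughout, the alphabet $\A$ is bounded and contains the origin, $\xs$ is $r$-sparse, $p\ge r\ge1$, and $y=\cL(\xs)$.

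\begin{defn}[{\sc Slices and gauge$_p$ function}]
A slice is a set $\mathrm{conv}\{0,A_1,\dots,A_p\}$, where the atoms $A_i\in\A$ need not be distinct. The gauge$_p$ function is
\begin{align*}
\G(x)&:=\inf\{s>0: x/s\text{ lies in a slice}\}\\
&\phantom{:}=\inf\Big\{\sum_{i=1}^p c_i: x=\sum_{i=1}^pc_iA_i,\ c_i\ge0,\ A_i\in\A\Big\}.
\end{align*}
\end{defn}

Slices are convex and contain the origin, so $x/s$ lies in a slice for every $s>\G(x)$. Let $\gamma:=\G(\xs)$, which is finite because $p\ge r$. In terms of atoms and coefficients, the machine~\eqref{eq:machine0} reads\footnote{The corresponding display in~\cite{EM} has $\mathcal{G}_\A(\xs)$ in place of $\gamma$. This is a misprint: it is introduced there as a reformulation of~\eqref{eq:machine0}, and the proofs use $\gamma$.}
\begin{equation}\label{eq:machine}\tag{gauge$_p$}
\inf\Big\{\Big\|\sum_{i=1}^pc_i\cL(A_i)-y\Big\|_2^2:\ \sum_{i=1}^pc_i\le\gamma,\ c_i\ge0,\ A_i\in\A\Big\}.
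\end{equation}
We say that the machine \emph{succeeds} if
\begin{equation}\label{eq:success}\tag{success}
\cL(x)=y\ \text{ and }\ \G(x)\le\gamma\quad\Longrightarrow\quad x=\xs.
\end{equation}
This gives the conclusion of~\cite{EM} for both formulations. Indeed, both have optimal value zero, since $\lambda\xs$ is feasible for every $\lambda\in(0,1)$. Under~\eqref{eq:success}, the model $\xs$ is therefore the unique solution of~\eqref{eq:machine0}, and every solution of~\eqref{eq:machine} is a $p$-sparse decomposition of $\xs$. (The latter problem has a solution whenever the infimum defining $\gamma$ is attained, e.g., when $\A$ is compact.)

If $\gamma=0$, then the bound $\|x\|_2\le\G(x)\sup_{A\in\A}\|A\|_2$ shows that $\xs=0$ and that the machine succeeds for every $\cL$. From now on, we assume that $\gamma>0$. For a slice $\cS$, we set
\[
\xt:=\xs/\gamma,\qquad \cK(\cS):=\mathrm{cone}(\cS-\xt)\cap\mathbb{S}^{d-1}.
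\]
In words, $\cK(\cS)$ collects the directions in which $\cS$ is seen from $\xt$.

\begin{defn}[{\sc Entropy of the slices}]\label{def:entropy}
The slices $\cS_1,\dots,\cS_N$ form a $t$-net if, for every slice $\cS$, the Hausdorff distance between $\cK(\cS)$ and some $\cK(\cS_j)$ is at most $t$. In particular, every point of $\cK(\cS)$ is then within distance $t$ of $\cK(\cS_j)$. The entropy $H(t)$ is the logarithm of the smallest size of a $t$-net. In~\cite{EM}, it is written as $\mathrm{entropy}(\mathrm{slice}_p(\A),\mathrm{dist}_p,t)$.
\end{defn}

\begin{defn}[{\sc Probabilistic RIP}]\label{def:rip}
Fix universal constants $a,b>0$. A random linear operator $\cL:\R^d\to\R^m$ satisfies the probabilistic $\delta$-restricted isometry property (RIP) if, for each fixed subspace $\mathcal{U}$ of dimension at most $a\delta^2m$, the bounds
\[
(1-\delta)\|u\|_2\le\|\cL(u)\|_2\le(1+\delta)\|u\|_2,\qquad\forall u\in\mathcal{U},
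\]
hold with probability at least $1-\exp(-b\delta^2m)$.
\end{defn}

\begin{defn}[{\sc Critical angle}]
The critical angle is
\[
\theta:=\sup_{\cS}\ \arccos\Big(\max_{u\in\cK(\cS)}\ \min_{v\in\cK(\cS)}\langle u,v\rangle\Big),
\]
where $\cS$ ranges over the slices that do not contain $\xt$.
\end{defn}

We can now state~\cite[Theorem~3.20]{EM}, with explicit constants.

\begin{thm}[{\sc Exact recovery}]\label{thm:old}
Suppose that $\theta<\pi/2$, and that $\cL$ satisfies the probabilistic $\delta$-RIP for $\delta=\frac12\cos\theta$ or, more generally, for some $\delta\in[\frac12\cos\theta,\,1-\frac12\cos\theta]$. Let $C=8/a$ and $C'=8/b$. Then, outside an event of probability at most $\exp(-m\cos^2\theta/C')$, the machine succeeds whenever
\begin{equation}\label{eq:mOld}
m\ge\frac{1}{\cos^2\theta}\left(Cp+C'H\Big(\frac{\cos\theta}{2\max(\|\cL\|_\op^2,1)}\Big)\right).
\end{equation}
\end{thm}

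\begin{remark}[{\sc On the statement}]\label{rem:statement}
The statement in~\cite{EM} leaves $\delta\in[0,1)$ unspecified, and its proof uses the value $\frac12\cos\theta$. Theorem~\ref{thm:old} covers this value, and hence also operators that satisfy the RIP for every $\delta$. A single arbitrary $\delta$ would not suffice: the zero operator satisfies the probabilistic $0$-RIP, and Section~\ref{sec:sharp} gives a counterexample with $\delta$ near one.

Note also that~\eqref{eq:mOld} involves $\|\cL\|_\op$ and is thus a random event. We bound the probability that~\eqref{eq:mOld} holds and yet the machine fails. When~\eqref{eq:mOld} holds almost surely, this is simply the failure probability.
\end{remark}

\section{Recovery Without Certificates and Main Result}\label{sec:new}

Our main result makes no assumption on the critical angle.

\begin{thm}[{\sc Angle-free exact recovery}]\label{thm:new}
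Suppose that $\cL$ satisfies the probabilistic $\delta$-RIP for some $\delta\in(0,1)$. Then, outside an event of probability at most $\exp(-b\delta^2m/2)$, the machine succeeds whenever there exists $t>0$ such that
\begin{equation}\label{eq:mNew}
t\,\|\cL\|_\op\le1-\delta\qquad\text{and}\qquad m\ge\frac1{\delta^2}\max\Big(\frac{p+1}{a},\ \frac{2H(t)}{b}\Big).
\end{equation}
\end{thm}

The reason is as follows. If the machine fails, then the direction of its error is a unit vector $u$ with $\cL(u)=0$. A $t$-net supplies a unit vector $v$ within distance $t$ of $u$, taken from one of $e^{H(t)}$ fixed subspaces of dimension at most $p+1$. Being so close to the kernel, $v$ satisfies $\|\cL(v)\|_2<1-\delta$, and the RIP makes this unlikely. Appendix~\ref{app:new} gives the proof, which uses only the lower bound in the RIP. Theorem~\ref{thm:old} then follows by substitution, see Appendix~\ref{app:old}.

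\begin{remark}[{\sc Certificates, after the fact}]
The certificates required in~\cite[Lemma~3.11]{EM} exist as a consequence of recovery. If~\eqref{eq:success} holds and $\xt\notin\cS$, then $\cL(\xt)$ lies outside the compact convex set $\cL(\cS)$. Strict separation gives $q\in\R^m$ with $\langle\cL^*(q),x-\xt\rangle<0$ for all $x\in\cS$, where $\cL^*$ is the adjoint of $\cL$.
\end{remark}

\section{Two Stylized Examples}\label{sec:examples}

\subsection{Sparse Vectors}
The critical angle can be costly even for the most familiar alphabet.

\begin{example}[{\sc A small coefficient}]
Let $\A=\{0,\pm e_1,\dots,\pm e_d\}$ with $d,p\ge3$. For $\varepsilon\in(0,1)$, take $\xs=\frac{1-\varepsilon}2(e_1+e_2)+\varepsilon e_3$, so that $\gamma=1$. The slice $\mathrm{conv}\{0,e_1,e_2\}$ does not contain $\xt=\xs$. The vectors $v_i=e_i-\xt$, $i=1,2$, have the same norm, which is at least $1/\sqrt2$, while $\|v_1+v_2\|_2=\sqrt6\,\varepsilon$. Every unit vector $u$ thus satisfies $\min_i\langle u,v_i\rangle/\|v_i\|_2\le\sqrt3\,\varepsilon$, and so $\cos\theta\le\sqrt3\,\varepsilon$.

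If Theorem~\ref{thm:old} applies at all, it therefore requires $m\ge Cp/(3\varepsilon^2)$. On the other hand, there are at most $(2d+1)^p$ slices. With $\delta=1/2$, Theorem~\ref{thm:new} requires only the familiar order of $p\log d$ observations, for every $\varepsilon$.
\end{example}

\subsection{A Thin Cone}\label{sec:sharp}
Our second example shows that the resolution $(1-\delta)/\|\cL\|_\op$ in~\eqref{eq:mNew} has the correct order. Let $m\ge128$, $n\ge16m$ and $\kappa\in(0,1]$. Set $\rho:=\sqrt{n/m}$ and $\tau:=6\kappa/\rho$. In $\R\times\R^n$, consider
\begin{equation}\label{eq:thin}
\A:=\{e_1\}\cup\{(0,w):\|w\|_2\le\tau\},\qquad \xs:=e_1,\qquad \cL(s,w):=\kappa sg+Ww,
\end{equation}
with $p=1$. Here, $g\in\R^m$ and $W\in\R^{m\times n}$ have independent $\mathrm{normal}(0,1/m)$ entries.

\begin{prop}[{\sc Optimality of the resolution}]\label{prop:sharp}
In the setup~\eqref{eq:thin}, we have $\theta\le\tau$ and $H(\tau)=0$. The operator $\cL$ satisfies the probabilistic $\delta$-RIP with $\delta=1-\kappa/2$, $a=1/16$ and $b=1/64$. Yet, with probability at least $1-4e^{-m/2}$, the machine fails and $\|\cL\|_\op\le2\rho$.
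\end{prop}

On this event, $\tau\|\cL\|_\op\le24(1-\delta)$. Theorem~\ref{thm:new} thus becomes false if $1-\delta$ in~\eqref{eq:mNew} is multiplied by $24$. Moreover, for $n=16m$ and $\kappa=1/400$, the resolution in~\eqref{eq:mOld} is at least $1/256>\tau$ on the same event. Then~\eqref{eq:mOld} holds for all $m\ge4C$, although the machine fails. This is the counterexample announced in Remark~\ref{rem:statement}.

\appendix

\section{Technical Details of Sections~\ref{sec:old} and~\ref{sec:new}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:new}}\label{app:new}
We may assume that $p+1\le a\delta^2m$, since otherwise~\eqref{eq:mNew} never holds. Consider the deterministic set $T:=\{t>0:H(t)\le b\delta^2m/2\}$. For $t\in T$, let $F_t$ be the event that $t\|\cL\|_\op\le1-\delta$ and the machine fails. We must bound the probability of $\bigcup_{t\in T}F_t$. These events grow as $t$ decreases, so it suffices to prove the bound for each fixed $t\in T$.\footnote{This is continuity of probability along increasing unions. It also holds for outer probability, so no measurability assumption is needed.}

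Take a $t$-net $\cS_1,\dots,\cS_N$ with $N\le\exp(b\delta^2m/2)$. Each subspace $\mathrm{lin}(\cS_j-\xt)$ has dimension at most $p+1$. Let $V$ be the union of the unit spheres of these subspaces, a compact set that contains every $\cK(\cS_j)$. By the RIP and the union bound,
\begin{equation}\label{eq:union}
\Pr\big[\,\|\cL(v)\|_2<1-\delta\text{ for some }v\in V\,\big]\le Ne^{-b\delta^2m}\le e^{-b\delta^2m/2}.
\end{equation}

Now suppose that $F_t$ occurs. Then some $x\ne\xs$ satisfies $\cL(x)=y$ and $\G(x)\le\gamma$, and the unit vector $u:=(x-\xs)/\|x-\xs\|_2$ satisfies $\cL(u)=0$. For $s$ slightly larger than $\gamma$, the point $x/s$ lies in a slice, so the direction of $x/s-\xt$ is within distance $t$ of $V$ by Definition~\ref{def:entropy}. This direction tends to $u$ as $s\downarrow\gamma$. Hence $\|v-u\|_2\le t$ for some $v\in V$.

Let $\alpha u$ be the orthogonal projection of $v$ onto the line spanned by $u$. Either $v=u$, or $\alpha\neq1$ and $\alpha u$ is strictly closer to $v$ than $u$ is. In both cases $\|v-\alpha u\|_2<t$, and therefore
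\[
\|\cL(v)\|_2=\|\cL(v-\alpha u)\|_2\le\frac{1-\delta}{t}\,\|v-\alpha u\|_2<1-\delta.
\]
Thus $F_t$ is contained in the event in~\eqref{eq:union}, which proves Theorem~\ref{thm:new}.\qed

\subsection{Proof of Theorem~\ref{thm:old}}\label{app:old}
Let $t:=\cos\theta/(2\max(\|\cL\|_\op^2,1))$. Then $t\|\cL\|_\op\le\frac12\cos\theta\le1-\delta$. Since $\cos^2\theta\le4\delta^2$, the condition~\eqref{eq:mOld} gives
\[
m\ge\frac1{\delta^2}\Big(\frac{2p}{a}+\frac{2H(t)}{b}\Big),
\]
and so implies~\eqref{eq:mNew}. The exceptional event in Theorem~\ref{thm:new} has probability at most $\exp(-b\delta^2m/2)\le\exp(-m\cos^2\theta/C')$. This proves Theorem~\ref{thm:old}.\qed

\section{Technical Details of Section~\ref{sec:examples}}

\subsection{Proof of Proposition~\ref{prop:sharp}}
Here $\gamma=1$ and $\xt=e_1$. For every slice $\cS$, the set $\cK(\cS)$ contains $-e_1$, and each of its points makes an angle of at most $\arctan\tau\le\tau$ with $-e_1$. Hence $\theta\le\tau$, and the slice $\{0\}$ alone is a $\tau$-net.

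We use the following bound~\cite[Corollary~5.35]{Vershynin}. For $l\ge k$ and $z\ge0$, all singular values of an $l\times k$ matrix with independent standard Gaussian entries are within $\sqrt k+z$ of $\sqrt l$, with probability at least $1-2e^{-z^2/2}$.

Write $\cL=[g\ W]D$, where $D=\mathrm{diag}(\kappa,1,\dots,1)$. Let $\mathcal{U}$ be a subspace of dimension at most $m/16$. In an orthonormal basis of $D\mathcal{U}$, the restriction of $\sqrt m\,[g\ W]$ is again a standard Gaussian matrix. Taking $z=\sqrt m/4$, we find that
\[
\tfrac\kappa2\|u\|_2\le\tfrac12\|Du\|_2\le\|\cL(u)\|_2\le\tfrac32\|Du\|_2\le\tfrac32\|u\|_2,\qquad\forall u\in\mathcal{U},
\]
with probability at least $1-2e^{-m/32}\ge1-e^{-m/64}$. Since $\delta=1-\kappa/2\ge1/2$, this gives the claimed RIP.

Next, apply the same bound to $\sqrt m\,g$ and $\sqrt m\,W^\top$ with $z=\sqrt m$, and recall that $\rho\ge4$. With probability at least $1-4e^{-m/2}$, we have $\|g\|_2\le3$, and the $m$ singular values of $W$ lie in $[\rho/2,3\rho/2]$. On this event, $\|\cL\|_\op^2\le9+9\rho^2/4\le4\rho^2$. Moreover, the equation $Ww=\kappa g$ has a solution with $\|w\|_2\le6\kappa/\rho=\tau$. Then $(0,w)$ is an atom other than $\xs$ with $\cL(0,w)=y$, so the machine fails.\qed

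\end{document}
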